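# Uniform Limit Theorems and a Bootstrap for Latin Hypercube Samples, with Application to Computer Model Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers inference from a random Latin hypercube sample. For an arbitrary countable class of integrable functions, the supremum of the empirical process is shown to be dominated, in increasing convex order, by a multiple of its counterpart for an independent sample. With $n\ge2$ runs and $p\ge2$ inputs, the best multiple has exact order $\min(n,p/\log p)$. For fixed $p$ and classes with a square-integrable envelope, a necessary and sufficient condition for the uniform central limit theorem is obtained. Every Donsker class of this kind satisfies the condition and admits a consistent weighted bootstrap computed from a single design. The results are applied to least squares calibration of a known computer model that is Lipschitz in its parameter. Under standard differentiability and identification conditions, they give asymptotically exact confidence intervals for the parameter with any bounded discrepancy. Under further conditions they also determine how the design should be re-sampled in the residual bootstrap.

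## 1 Introduction

Experiments that involve a computer model are commonly laid out as Latin hypercubes (McKay, Beckman and Conover, 1979). The data are then analysed by least squares, smoothing and resampling. The general theory of these methods is written for independent and identically distributed (i.i.d.) observations, whereas the rows of a Latin hypercube are dependent.

Calibration (Kennedy and O'Hagan, 2001) shows the difficulty clearly. One observes $y_i=\zeta(x_i)+\varepsilon_i$, $i=1,\dots,n$, and approximates the physical reality $\zeta$ by a simulator $\eta(x,\theta)$. Wong, Storlie and Lee (2017) define the parameter and the discrepancy by

$$\theta_0=\operatorname*{argmin}_{\theta\in\Theta}\int\{\zeta(x)-\eta(x,\theta)\}^2dF(x),\qquad \delta_0=\zeta-\eta(\cdot,\theta_0).\tag{1}$$

They estimate $\theta_0$ by least squares, smooth the residuals to estimate $\delta_0$, and propose a bootstrap in which the design may be re-sampled. Citing Latin hypercube sampling, they set aside i.i.d. theory and condition on the design. As a result, uniform convergence of the design has to be assumed, and the error of $\hat\delta$ is controlled only at the design points. No limit distribution is obtained and the bootstrap is left without proof.

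The underlying question is whether i.i.d. empirical process theory remains true for Latin hypercubes. This paper answers it as follows.

1. Every i.i.d. moment bound for the supremum of an empirical process holds for Latin hypercubes, up to a factor that depends only on the number of inputs. The order of this factor is determined exactly (Theorem 1).
2. In fixed dimension, and given a square-integrable envelope, the classes that obey the uniform central limit theorem are characterized. They include all Donsker classes (Theorem 2). For randomized orthogonal arrays the last assertion is false (Proposition 1).
3. For these Donsker classes the limit can be bootstrapped from one design, with no further runs and no smoothness of the response (Theorem 3).
4. For calibration with a known, regular simulator, we obtain the limit law and valid intervals. We also show that the residual bootstrap has the wrong variance in general if the design is kept fixed or its rows are drawn with replacement (Theorems 4 and 5).

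We now describe the closest earlier work. For a single function, Stein (1987) found the asymptotic variance under Latin hypercube sampling. Owen (1992a) proved a central limit theorem and proposed estimating the variance by additive regression. Loh (1996) gave a Berry–Esseen bound, and Owen (1997) showed that the variance is at most $n/(n-1)$ times the i.i.d. variance. Later results treat particular statistics or classes: quantiles, including intervals from one design (Dong and Nakayama, 2017), stochastic programs (Homem-de-Mello, 2008), anchored boxes (Gnewuch and Hebbinghaus, 2021) and smooth Z-estimators (Hakimi, 2025). We know of no earlier result for arbitrary classes. For calibration under i.i.d. designs, asymptotic normality is established by Tuo and Wu (2015) and by Zhu and Xiong (2026), who also describe a pairs bootstrap.

Theorem 1 is modelled on Hoeffding's (1963) comparison of sampling with and without replacement. Its proof adapts the classical ghost-sample symmetrization. Theorem 3 is the analogue of the sufficiency half of the theorem of Giné and Zinn (1990), and its weights build on Owen's regression idea.

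Section 2 sets up the problem and Section 3 defines the bootstrap. The general results are stated in Section 4 and applied to calibration in Section 5. Section 6 concludes. All proofs are in the supplement that follows.

## 2 The Proposed Approach

### 2.1 Latin Hypercube Data

Let $F$ be the uniform distribution on $[0,1]^p$. Other independent inputs reduce to this case by a coordinatewise transformation. The design is

$$x_{ij}=\{\pi_j(i)-U_{ij}\}/n,\qquad i\le n,\ j\le p,$$

where the $\pi_j$ are uniform random permutations, the *offsets* $U_{ij}$ are uniform on $(0,1)$, and all are independent. The errors $\varepsilon_i$ are i.i.d. and independent of the design. They may be degenerate, as for a deterministic simulator. Write $z_i=(x_i,\varepsilon_i)$, let $P$ be the law of $z_1$, and let $u_1,u_2,\dots$ be i.i.d. with law $P$. Any function of an observation $(x_i,y_i)$ is a function of $z_i$.

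The two processes to be compared are

$$\mathbb L_nf=n^{-1/2}\sum_{i=1}^n\{f(z_i)-Pf\},\qquad \mathbb G_nf=n^{-1/2}\sum_{i=1}^n\{f(u_i)-Pf\}.$$

The main effects of $f$ and its remainder are

$$f_j=\mathbb E(f\mid x_j)-Pf,\qquad Rf=f-Pf-\sum_{j=1}^pf_j.$$

The map $R$ is the orthogonal projection of $L_2(P)$ onto the complement of the additive functions of $x$.

### 2.2 Comparison with an Independent Sample

The *level* of a coordinate $t$ is $\lceil nt\rceil$. Two points *conflict* if they have the same level in some coordinate. A *block* of size $m$ is a random array distributed as $(z_1,\dots,z_m)$.

The proofs rest on three constructions. First, two independent blocks usually conflict, so their rows cannot be exchanged as symmetrization requires. We therefore insert a third block that conflicts with neither. Second, a block can be extracted from an i.i.d. sequence by discarding conflicting points, and the time this takes is independent of the block obtained. Third, for the converse, an i.i.d. sample can be divided into blocks whose expected sizes decrease geometrically.

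## 3 Uncertainty Quantification from a Single Design

A Latin hypercube balances main effects, so bootstrap weights should balance them too. Choose an integer $k_n$ and proceed as follows.

1. Divide each input range into $k_n$ equal bins. Let $H$ be the $n\times n$ hat matrix for regression on the $pk_n$ bin indicators.
2. Draw $\xi\sim N(0,I_n)$ and set $w=(I-H)\xi$.
3. Recompute the statistic of interest with weight $1+w_i$ on observation $i$.

Steps 2 and 3 are repeated to form the bootstrap distribution. The weights sum to $n$, and some may be negative. The corresponding process is

$$\mathbb L_n^*f=n^{-1/2}\sum_{i=1}^nw_if(z_i).$$

We write $\mathbb E^*$ for expectation given the data. A bootstrap quantity *converges conditionally* if the bounded Lipschitz distance between its conditional law and the limit law tends to zero in outer probability.

## 4 Theoretical Results

Write $\|\cdot\|_{\mathcal F}$ for the supremum of the absolute value over $f\in\mathcal F$. The $L_2(P)$-norm is $\|\cdot\|$, the empirical $L_2$-norm of the Latin hypercube sample is $\|\cdot\|_n$, and the Euclidean norm is $|\cdot|$. A class is *Donsker* if $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. Put

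$$\kappa_p=p/\log(1+p).$$

In all limits $p$ is fixed. The assumptions are as follows.

**Assumption 1 (Function class).** $\mathcal F$ is a countable class of $P$-integrable functions.

**Assumption 2 (Envelope).** $\bar f=\sup_{f\in\mathcal F}|f|$ satisfies $P\bar f^2<\infty$.

**Assumption 3 (Bins).** $k_n\to\infty$ and $k_n(\log n)/n\to0$.

Countability serves only to make suprema measurable.

**Theorem 1 (Comparison).**

(i) *Under Assumption 1, for all $n,p\ge1$ and every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*

$$\mathbb E\,\Phi(\|\mathbb L_n\|_{\mathcal F})\le\mathbb E\,\Phi\big(112\min(n,\kappa_p)\,\|\mathbb G_n\|_{\mathcal F}\big).$$

(ii) *For all $n,p\ge2$ there is a finite class of indicator functions with*

$$\mathbb E\|\mathbb L_n\|_{\mathcal F}\ge\tfrac1{22}\min(n,\kappa_p)\,\mathbb E\|\mathbb G_n\|_{\mathcal F}>0.$$

Part (i) needs no entropy, monotonicity or smoothness condition, and $\mathcal F$ may depend on $n$. It transfers maximal inequalities, exponential moment bounds and moment bounds for random matrices. Part (ii) shows that Owen's dimension-free variance bound has no analogue for suprema.

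**Theorem 2 (Uniform central limit theorem).** *Under Assumptions 1 and 2, $\mathbb L_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit if and only if*

(a) *the class $R\mathcal F=\{Rf:f\in\mathcal F\}$ is Donsker, and*

(b) *$\sup_{f\in\mathcal F}|\mathbb L_nf_j|\to0$ in probability for $j=1,\dots,p$.*

*The limit $\mathbb L$ is centered Gaussian with covariance $P(Rf\cdot Rf')$. Conditions (a) and (b) hold whenever $\mathcal F$ is Donsker.*

Condition (a) concerns i.i.d. sampling, and condition (b) concerns stratified sampling of an interval. Neither involves the random permutations.

**Theorem 3 (Bootstrap).** *Under Assumptions 1–3, if $\mathcal F$ is Donsker, then $\mathbb L_n^*$ converges conditionally to $\mathbb L$ in $\ell^\infty(\mathcal F)$.*

By the functional delta method (van der Vaart, 1998, Theorems 20.8 and 23.9), Theorems 2 and 3 extend to Hadamard differentiable functionals of the empirical measure indexed by $\mathcal F$.

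One might expect any design that reduces variances to have these properties. Randomized orthogonal arrays of strength two asymptotically remove two-factor interactions as well as main effects (Owen, 1992b; Tang, 1993). Nevertheless they do not preserve Donsker classes.

**Proposition 1 (Orthogonal arrays).** *Let $p=3$. For each $q=2^l$, $l\ge1$, fix a Latin square $\Lambda_q$ of order $q$. Consider designs with $n=q^2$ points, one in each cube of side $1/q$ with indices $(\pi_1(a),\pi_2(b),\pi_3(\Lambda_q(a,b)))$, $a,b\le q$. There is a countable, uniformly bounded Donsker class such that, for every $q$, all permutations and all positions within the cubes,*

$$\Big\|n^{-1/2}\sum_{i=1}^n\{f(x_i)-Pf\}\Big\|_{\mathcal F}\ge\frac{2n^{1/4}}{(\log_2n)^2}.$$

## 5 Application to Computer Model Calibration

We return to (1), with physical data taken on a Latin hypercube. As in the theory of Wong et al., the simulator $g_\theta=\eta(\cdot,\theta)$ is known. Let $M(\theta)=\|\zeta-g_\theta\|^2$. Let $\hat\theta$ minimize $\sum_i\{y_i-g_\theta(x_i)\}^2$ over $\Theta$, and let $\hat\theta^w$ minimize the same sum with the weights $1+w_i$.

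**Assumption 4 (Model).** The errors have mean zero and variance $\sigma^2\in[0,\infty)$. The set $\Theta\subset\mathbb R^d$ is compact. The functions $\zeta$ and $g_\theta$ are bounded and measurable, and $\sup_x|g_\theta(x)-g_{\theta'}(x)|\le c_0|\theta-\theta'|$.

**Assumption 5 (Identification).** The minimizer $\theta_0$ is unique and interior. For almost every $x$, $g_\theta(x)$ is differentiable at $\theta_0$, with gradient $\dot g(x)$. For a symmetric positive definite matrix $A$, we have $M(\theta_0+h)=M(\theta_0)+h^\top Ah+o(|h|^2)$.

No continuity in $x$ is required. With $b=\delta_0\dot g$, define

$$W=\int\dot g\dot g^\top dF,\qquad V=\int(Rb)(Rb)^\top dF,\qquad V_0=\int bb^\top dF,$$

and put $\Sigma(B)=A^{-1}(\sigma^2W+B)A^{-1}$. Note that $0\preceq V\preceq V_0$.

**Theorem 4 (Calibration parameter).** *Under Assumptions 4 and 5, $\sqrt n(\hat\theta-\theta_0)$ converges weakly to $N(0,\Sigma(V))$. If Assumption 3 also holds, $\sqrt n(\hat\theta^w-\hat\theta)$ converges conditionally to the same limit.*

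Percentile intervals from $\hat\theta^w$ therefore have asymptotically exact coverage for each coordinate with positive limiting variance.

Theorem 1 also carries i.i.d. rates over to the nonparametric step. The resulting bound is in the population norm, which measures the error at new inputs.

**Corollary 1 (Discrepancy).** *Suppose Assumptions 4 and 5 hold. Let $\mathcal H\ni\delta_0$ be uniformly bounded and separable in the supremum norm, and let $\hat\delta$ minimize $\|y-g_{\hat\theta}-\delta\|_n$ over $\mathcal H$. Put $\varphi_\delta=(\delta-\delta_0)^2-4\varepsilon(\delta-\delta_0)$. If $r_n\ge n^{-1/2}$ satisfies the i.i.d. bound*

$$\mathbb E\sup_{\delta\in\mathcal H,\ \|\delta-\delta_0\|\le t}|\mathbb G_n\varphi_\delta|\le\sqrt n\,r_nt\qquad\text{for all }t\ge r_n,$$

*then $\|\hat\delta-\delta_0\|=O_p(r_n)$.*

Finally, consider the residual bootstrap of Wong et al. Given a fit $\hat\zeta$, it generates $y_i^*=\hat\zeta(x_i^*)+\varepsilon_i^*$, where the $\varepsilon_i^*$ are drawn with replacement from the centered residuals, independently of the $x_i^*$. Let $\hat\theta^*$ be the least squares estimate from these data. The bootstrap design can be

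* (I) the original design,
* (II) a sample with replacement from its rows, or
* (III) a fresh Latin hypercube.

Let $F^*$ be the empirical distribution of the original design in cases (I) and (II), and $F$ in case (III). The parameter of the bootstrap model is $\tilde\theta=\operatorname{argmin}_\theta\int(\hat\zeta-g_\theta)^2dF^*$.

**Assumption 6 (Residual bootstrap).** In a ball about $\theta_0$, $g_\theta(x)$ is twice continuously differentiable in $\theta$, with derivatives bounded uniformly in $(x,\theta)$. The fit $\hat\zeta$ is bounded by a constant, and $\|\hat\zeta-\zeta\|+\|\hat\zeta-\zeta\|_n\to0$ in probability.

**Theorem 5 (Re-sampling the design).** *Under Assumptions 4–6, $\sqrt n(\hat\theta^*-\tilde\theta)$ converges conditionally to a centered normal law. Its covariance is $\Sigma(0)$ in case (I), $\Sigma(V_0)$ in case (II) and $\Sigma(V)$ in case (III).*

Thus (III) is consistent however slowly $\hat\zeta$ converges. Scheme (I) is consistent only if $V=0$, and scheme (II) only if $V=V_0$. For example, let $\eta(x,\theta)=\theta$ and $\zeta(x)=x_1x_2$. The true limiting variance is $\sigma^2+1/144$, while (I) gives $\sigma^2$ and (II) gives $\sigma^2+7/144$. The theorem concerns replicates centered at $\tilde\theta$. It makes no claim about uncentered percentiles of $\hat\theta^*$.

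## 6 Concluding Remarks

In fixed dimension, an argument that uses independence only through moment bounds for empirical suprema applies to Latin hypercubes with a change of constant. Donsker limits carry over once $f$ is replaced by $Rf$, and they can be bootstrapped from the design already run.

The results concern ordinary random Latin hypercubes with uniform offsets, and do not cover optimized designs such as maximin Latin hypercubes. Theorems 1–3 apply to simulator output as well as to physical data, but Section 5 does not treat emulator error. Lastly, the factor $p/\log p$ is a worst case over all classes, and particular classes can behave better.

## Supplement: Technical Details

### S1 Known Results

Throughout, the $\rho_i$ are independent random signs and the $\xi_i$ are independent standard normal variables, all independent of the samples. We abbreviate van der Vaart and Wellner (1996) by VW. The following facts are used repeatedly.

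**(K1)** If $f$ is a bounded measurable function of $x$, then $\mathbb L_nf$ converges weakly to $N(0,\|Rf\|^2)$ (Stein, 1987; Owen, 1992a).

**(K2)** For centered functions and convex nondecreasing $\Phi$, each of $\|\sum f(u_i)\|_{\mathcal F}$ and $\|\sum\rho_if(u_i)\|_{\mathcal F}$ has $\Phi$-moment at most that of twice the other (VW, Lemma 2.3.6).

**(K3)** Convergence of marginals, together with asymptotic equicontinuity in probability for a totally bounded semimetric, implies weak convergence to a tight limit. Conversely, convergence to a tight centered Gaussian limit implies total boundedness and asymptotic equicontinuity for the standard deviation semimetric of the limit (VW, Theorems 1.5.4 and 1.5.7, Example 1.5.10).

**(K4)** Let $\mathcal F_t=\{f-f':f,f'\in\mathcal F,\ \mathrm{sd}_P(f-f')<t\}$. Under Assumptions 1 and 2, $\mathcal F$ is Donsker if and only if it is totally bounded for $\mathrm{sd}_P$ and $\lim_{t\downarrow0}\limsup_n\mathbb E\|\mathbb G_n\|_{\mathcal F_t}=0$. The same limit then holds for $n^{-1/2}\sum\xi_i\{f(u_i)-Pf\}$ (VW, Corollary 2.3.12 and Lemma 2.9.1).

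We also use an elementary observation. Relabelling the $n$ levels separately in each coordinate acts transitively on conflict-free arrays of $m$ rows. Hence a conflict-free random array is a block if the law of its levels is invariant under relabelling, and its offsets and errors have their usual law independently of the levels.

### S2 Proofs of Theorem 1 and Proposition 1

**Lemma 1 (Symmetrization).** *If $3m\le n$ and $\Phi$ is as in Theorem 1, then*

$$\mathbb E\Phi\Big(\Big\|\sum_{i\le m}\{f(z_i)-Pf\}\Big\|_{\mathcal F}\Big)\le\mathbb E\Phi\Big(4\Big\|\sum_{i\le m}\rho_if(z_i)\Big\|_{\mathcal F}\Big).$$

*Proof.* Let $Z$ and $Z''$ be independent blocks of size $m$. In each coordinate at least $m$ levels are used by neither. Form $Z'$ by drawing, in each coordinate, an ordered sample of $m$ of these levels without replacement, and by attaching fresh offsets and errors.

The construction commutes with relabelling, so $(Z,Z')$ and $(Z'',Z')$ are both blocks of size $2m$. The rows of a block are exchangeable. Therefore exchanging $z_i$ and $z_i'$ for any set of indices preserves the law of $(Z,Z')$.

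Let $S,S',S''$ be the sums of $f$ over the three arrays. Jensen's inequality and convexity give

$$\begin{aligned}\mathbb E\Phi(\|S-mPf\|_{\mathcal F})&\le\mathbb E\Phi(\|S-S''\|_{\mathcal F})\le\mathbb E\Phi(2\|S-S'\|_{\mathcal F})\\&=\mathbb E\Phi\Big(2\Big\|\sum_{i\le m}\rho_i\{f(z_i)-f(z_i')\}\Big\|_{\mathcal F}\Big).\end{aligned}$$

One more use of convexity completes the proof. ∎

**Lemma 2 (Embedding).** *Let $r\in\{1,2\}$ and $rm\le n$. Let $v_i$ and $v_i'$ be the $i$-th groups of $r$ consecutive terms of $(z_i)$ and $(u_i)$, respectively. Put $a_k=\prod_{t=rk}^{rk+r-1}(1-t/n)^p$, and suppose that $\sum_{k=0}^{m-1}a_k^{-1}\le N/2$. For any countable class $\mathcal D$ and $\Phi$ as in Theorem 1,*

$$\mathbb E\Phi\Big(\Big\|\sum_{i\le m}\rho_ih(v_i)\Big\|_{\mathcal D}\Big)\le2\,\mathbb E\Phi\Big(\Big\|\sum_{i\le N}\rho_ih(v_i')\Big\|_{\mathcal D}\Big).$$

*The same holds with $\xi_i$ in place of $\rho_i$.*

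*Proof.* Scan $v_1',v_2',\dots$. Accept a group if its points conflict neither with each other nor with points already accepted. After $k$ acceptances, the acceptance probability is $a_k$, whichever groups were accepted. Given the past, the next accepted group is independent of the geometric waiting time, and its law is $P^r$ conditioned on the absence of conflicts.

It follows that the first $m$ accepted groups are distributed as $(v_1,\dots,v_m)$ and are independent of the acceptance times $T_1<\dots<T_m$. Since $\mathbb ET_m=\sum_{k<m}a_k^{-1}$, Markov's inequality gives $\Pr(T_m\le N)\ge1/2$.

On this event, condition on the sequence $(v_i')$ and average out the multipliers whose indices are not among $T_1,\dots,T_m$. Jensen's inequality yields

$$\mathbb E\Phi\Big(\Big\|\sum_{i\le N}\rho_ih(v_i')\Big\|_{\mathcal D}\Big)\ge\mathbb E\Big[1\{T_m\le N\}\,\Phi\Big(\Big\|\sum_{k\le m}\rho_{T_k}h(v'_{T_k})\Big\|_{\mathcal D}\Big)\Big].$$

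The two factors on the right are independent, which proves the claim. The argument is identical for $\xi_i$. ∎

*Proof of Theorem 1(i).* We may assume that $Pf=0$ for all $f$ and that $\Phi(0)=0$, so that $2\Phi(t)\le\Phi(2t)$. After rescaling $\Phi$ we may work with unnormalized sums. Each $z_i$ has law $P$, so convexity and Jensen's inequality give

$$\mathbb E\Phi\Big(\Big\|\sum_{i\le n} f(z_i)\Big\|_{\mathcal F}\Big)\le\mathbb E\Phi(n\|f(u_1)\|_{\mathcal F})\le\mathbb E\Phi\Big(n\Big\|\sum_{i\le n} f(u_i)\Big\|_{\mathcal F}\Big).$$

This settles the case $n<3\kappa_p$.

Otherwise let $m=\lfloor n/(3\kappa_p)\rfloor\ge n/(6\kappa_p)$. Since $\kappa_p>1$, we have $3m\le n$, and the rows split into $J\le7\kappa_p$ blocks of size at most $m$. The inequality $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$ gives

$$\sum_{k<m}(1-k/n)^{-p}\le\int_0^me^{2pt/n}dt=\frac n{2p}(e^{2pm/n}-1)\le\frac n2.$$

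Thus Lemma 2 applies to each block with $r=1$ and $N=n$. Using convexity, Lemma 1, Lemma 2 and (K2) in turn,

$$\begin{aligned}\mathbb E\Phi\Big(\Big\|\sum_{i\le n}f(z_i)\Big\|_{\mathcal F}\Big)&\le\max_{m'\le m}\mathbb E\Phi\Big(4J\Big\|\sum_{i\le m'}\rho_if(z_i)\Big\|_{\mathcal F}\Big)\\&\le\mathbb E\Phi\Big(8J\Big\|\sum_{i\le n}\rho_if(u_i)\Big\|_{\mathcal F}\Big)\le\mathbb E\Phi\Big(16J\Big\|\sum_{i\le n}f(u_i)\Big\|_{\mathcal F}\Big).\end{aligned}$$

Finally, $16J\le112\kappa_p$. ∎

*Proof of Theorem 1(ii).* Let $\mathcal F$ consist of the indicators of all unions of $n$ mutually nonconflicting grid cells of side $1/n$. Each union has probability $n^{1-p}$, and one of them contains the whole design. Hence $\sqrt n\|\mathbb L_n\|_{\mathcal F}\ge n-1\ge n/2$.

For the i.i.d. sample, let $I$ be the size of the largest conflict-free subset, and let $D$ be the number of pairs lying in a common cell. A union contains at most $I+D$ sample points, and its expected count is at most $1\le I$. So $\sqrt n\|\mathbb G_n\|_{\mathcal F}\le I+D$, where $\mathbb ED\le1/2$.

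The usual first-moment bound for independent sets gives

$$\Pr(I\ge k)\le\binom nk\prod_{t<k}(1-t/n)^p\le\Big\{\frac{en}k\,e^{-p(k-1)/(2n)}\Big\}^k,\qquad k\le n.$$

For $k\ge1+\lceil8n/\kappa_p\rceil$ we have $en/k\le1+p$, so this is at most $(1+p)^{-3k}$. Summing over $k$ gives $\mathbb EI\le2+8n/\kappa_p$. Therefore $\sqrt n\,\mathbb E\|\mathbb G_n\|_{\mathcal F}\le11\max(1,n/\kappa_p)$, and the result follows. ∎

*Proof of Proposition 1.* For $q=2^l$, let $\mathcal B_l$ be the collection of possible unions of design cubes. It has at most $(q!)^3$ members, each of probability $1/q$. Let $\mathcal F^{(l)}=\{2^{-l/2}l^{-2}1_B:B\in\mathcal B_l\}$ and $\mathcal F=\bigcup_l\mathcal F^{(l)}$.

By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,

$$\sup_N\mathbb E\|\mathbb G_N\|_{\mathcal F^{(l)}}\le2^{-l/2}l^{-2}\sqrt{\log\{2(q!)^3\}}\le Cl^{-3/2}.$$

These bounds are summable and each $\mathcal F^{(l)}$ is finite. Hence $\mathbb G_N$ is asymptotically tight and $\mathcal F$ is Donsker.

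For the union that contains the design, the normalized error equals $\sqrt n\,2^{-l/2}l^{-2}(1-1/q)$. Since $n=4^l$, this is at least $2n^{1/4}/(\log_2n)^2$. ∎

### S3 Proof of Theorem 2

Put $K=112\kappa_p$. Theorem 1, applied to a single function, gives

$$\mathbb E(\mathbb L_nf)^2\le K^2\|f\|^2.\tag{2}$$

By truncation, $n^{-1}\sum f(z_i)\to Pf$ in probability for every integrable $f$.

**Lemma 3 (Marginals).** *For $f\in L_2(P)$, $\mathbb L_nf$ converges weakly to $N(0,\|Rf\|^2)$.*

*Proof.* By (2) and the continuity of $R$, it suffices to treat bounded $f$. Let $\mu=\mathbb E(f\mid x)$. Given the design, $\mathbb L_n(f-\mu)$ is a normalized sum of independent, bounded, centered variables. Its conditional variance tends in probability to $\|f-\mu\|^2$. Its conditional characteristic function therefore tends in probability to that of $N(0,\|f-\mu\|^2)$. Combine this with (K1) for $\mu$ and the orthogonal decomposition $Rf=R\mu+(f-\mu)$. ∎

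Joint convergence of marginals follows by linearity.

**Lemma 4 (Uniform integrability).** *Under Assumptions 1 and 2, $\operatorname{var}\|\mathbb L_n\|_{\mathcal F}\le(4p+2)P\bar f^2$. In particular, if $\|\mathbb L_n\|_{\mathcal F}$ is bounded in probability, then it is bounded in $L_2$.*

*Proof.* The variable $Y=\|\mathbb L_n\|_{\mathcal F}$ is a function of independent inputs, namely the $p$ permutations and the $n$ vectors $(U_{i1},\dots,U_{ip},\varepsilon_i)$. By the Efron–Stein inequality, $\operatorname{var}Y$ is at most the sum of the expected variances with respect to each input.

For a permutation we use the spectral gap for random transpositions (Diaconis and Shahshahani, 1981). It states that

$$\operatorname{var}Y(\pi)\le\frac n4\,\mathbb E\{Y(\pi)-Y(\pi\tau)\}^2,$$

where $\tau$ is a uniform transposition. A transposition alters two rows. It changes $Y$ by at most $n^{-1/2}$ times a sum of four values of $\bar f$, each taken at a point with law $P$. So each permutation contributes at most $4P\bar f^2$.

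Redrawing one of the $n$ vectors alters one row, and contributes at most $2P\bar f^2/n$. This proves the variance bound. The last assertion holds because the mean and a median of $Y$ differ by at most $(2\operatorname{var}Y)^{1/2}$. ∎

**Lemma 5 (Reverse comparison).** *Under Assumptions 1 and 2, let $\lambda=\limsup_n\mathbb E\|\mathbb L_n\|_{\mathcal F}$. Then*

$$\limsup_N\mathbb E\|\mathbb G_N\|_{R\mathcal F}\le273\,p^{3/2}\lambda.$$

*Proof.* Assume $\lambda<\infty$ and fix $j\le p$. For a pair $(z,z')$, let $(\tilde z,\tilde z')$ be obtained by exchanging the $j$-th input coordinates. Define

$$h_f(z,z')=f(z)+f(z')-f(\tilde z)-f(\tilde z').$$

These functions have an envelope $\bar h\in L_2(P^2)$. With $v_i$ and $v_i'$ as in Lemma 2 for $r=2$, put

$$\phi_n(m)=\mathbb E\Big\|\sum_{i\le m}\rho_ih_f(v_i)\Big\|_{\mathcal F},\qquad\psi(m)=\mathbb E\Big\|\sum_{i\le m}\rho_ih_f(v_i')\Big\|_{\mathcal F}.$$

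Given $N$, take $n=1156\,pN$, so that $4pN/n=17^{-2}$. Levels and conflicts refer to this $n$.

*Step 1: two bounds for $m\le N$.* Fix the signs. Exchange coordinate $j$ within those of the first $m$ pairs for which $\rho_i=-1$, and let $S^-$ be the sum of $f$ over all $n$ resulting rows. Define $S^+$ in the same way from the pairs with $\rho_i=1$. Each modified sample has the law of the original, and $\sum_{i\le m}\rho_ih_f(v_i)=S^--S^+$. Hence

$$\phi_n(m)\le2\sqrt n\,\mathbb E\|\mathbb L_n\|_{\mathcal F}.\tag{3}$$

Also, $a_k\ge1-p(4k+1)/n\ge1/2$ for $k<m$. Lemma 2 and the triangle inequality then give

$$\phi_n(m)\le2\psi(4m)\le8\psi(m).\tag{4}$$

*Step 2: dividing an i.i.d. sample into blocks.* Consider $v_1',\dots,v_N'$. Call a pair *defective* if its two points conflict. This has probability at most $p/n$. By the Cauchy–Schwarz inequality, defective pairs contribute at most

$$N(p/n)^{1/2}\{\mathbb E(\bar h^2;\text{ defective})\}^{1/2}=o(\sqrt N)$$

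to $\psi(N)$.

Call two nondefective pairs *adjacent* if a point of one conflicts with a point of the other. Give a nondefective pair $i$ the colour $c$, where $c\ge0$ is the largest length of a chain $i_0<\dots<i_c=i$ of successively adjacent pairs. Adjacent pairs have different colours.

An independent pair conflicts with a given pair with probability at most $4p/n$. Counting chains, the number $N_c$ of pairs of colour $c$ therefore satisfies

$$\mathbb EN_c\le N^{c+1}(4p/n)^c=17^{-2c}N.\tag{5}$$

Now condition on which of the $2N$ points share a level in each coordinate. This determines the defective pairs and the colours. The conditional law of the levels is still invariant under relabelling, and the offsets and errors are unaffected. So each colour class is conditionally a block of size $2N_c$. Applying (3) to colour zero and (4) to the other colours gives

$$\psi(N)\le o(\sqrt N)+68\sqrt{pN}\,\mathbb E\|\mathbb L_n\|_{\mathcal F}+8\sum_{c\ge1}\mathbb E\psi(N_c).\tag{6}$$

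*Step 3: solving the recursion.* Let $\Psi_N=\max_{1\le m\le N}\psi(m)/\sqrt m$, which is finite. By (5) and Jensen's inequality, the last term of (6) is at most

$$8\Psi_N\sqrt N\sum_{c\ge1}17^{-c}=\Psi_N\sqrt N/2.$$

Applying (6) at every size up to $N$ gives $\Psi_N\le C+\Psi_N/2$, with $C$ independent of $N$. Thus $\gamma=\limsup_N\psi(N)/\sqrt N$ is finite.

For any $\gamma'>\gamma$ there is a $C'$ with $\psi(m)\le\gamma'\sqrt m+C'm^{1/4}$ for all $m\ge0$. By (5), the last term of (6) is then at most $\gamma'\sqrt N/2+O(N^{1/4})$. Letting $N\to\infty$ and then $\gamma'\downarrow\gamma$, we obtain $\gamma\le136\sqrt p\,\lambda$.

*Step 4: recovering $Rf$.* Let $E_j$ denote integration over $x_j$. Averaging $h_f(z,z')$ over $z'$ gives $Q_jf=f-E_jf-f_j$, which is centered. By (K2) and Jensen's inequality,

$$\limsup_N\mathbb E\|\mathbb G_N\|_{Q_j\mathcal F}\le272\sqrt p\,\lambda.$$

Let $f_0=\mathbb E(f\mid\varepsilon)-Pf$. The conditional mean of $\mathbb L_Nf$ given the errors is $N^{-1/2}\sum f_0(\varepsilon_i)$, which is an i.i.d. empirical process. Hence $\mathbb E\sup_f|\mathbb G_Nf_0|\le\mathbb E\|\mathbb L_N\|_{\mathcal F}$.

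Finally, telescoping gives

$$Rf=f_0+\sum_{j=1}^pE_1\cdots E_{j-1}Q_jf.$$

By Jensen's inequality, integrating out coordinates cannot increase the expected supremum of $\mathbb G_N$. The required limit superior is thus at most $(1+272p^{3/2})\lambda$. ∎

*Proof of Theorem 2.* Suppose first that $\mathcal F$ is Donsker. Theorem 1 and (K4) give

$$\lim_{t\downarrow0}\limsup_n\mathbb E\|\mathbb L_n\|_{\mathcal F_t}=0.$$

By Lemma 3 and (K3), $\mathbb L_n$ converges to the stated limit.

Next suppose that (a) and (b) hold. The class $R\mathcal F$ has a square-integrable envelope, so the preceding case applies to it. Convergence on $\mathcal F$ follows from $R^2=R$ and $\mathbb L_nf=\mathbb L_nRf+\sum_j\mathbb L_nf_j$.

Conversely, suppose that $\mathbb L_n$ converges to a tight limit. Lemma 3 identifies this limit. By (K3), $\mathcal F$ is totally bounded for $\|R(f-f')\|$, and $\mathbb L_n$ is asymptotically equicontinuous in probability for this semimetric. By Lemma 4, the equicontinuity also holds in mean. Apply Lemma 5 to the class $\{f-f':\|R(f-f')\|<t\}$ and let $t\downarrow0$. Condition (a) follows from (K4).

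Both $\mathbb L_nf$ and $\mathbb L_nRf$ are now asymptotically equicontinuous for the same totally bounded semimetric. For each $f$ their difference tends to zero in probability, by Lemma 3. Hence $\sup_f|\mathbb L_n(f-Rf)|\to0$ in probability, and in mean by Lemma 4. The conditional mean of $\mathbb L_n(f-Rf)$ given column $j$ of the design is $\mathbb L_nf_j$, so Jensen's inequality gives (b).

The first case and the converse together show that a Donsker class satisfies (a) and (b). ∎

### S4 Proof of Theorem 3

*Marginals.* Identify a function with its vector of sample values. Given the data, $\mathbb L_n^*$ is centered Gaussian, and $\mathbb L_n^*f$ has variance $\|(I-H)f\|_n^2$. By polarization, it suffices to show that this tends in probability to $\|Rf\|^2$ for each $f\in L_2(P)$.

Write $f=a+Rf$ with $a$ additive. Let $\mathcal S$ be the span of the bin indicators, and let $a_n$ be the $L_2(F)$-projection of $a$ on $\mathcal S$. Then $\|(I-H)a\|_n\le\|a-a_n\|_n$, and $\mathbb E\|a-a_n\|_n^2=\|a-a_n\|^2\to0$. Also $\|Rf\|_n\to\|Rf\|$ in probability. It remains to show that $\|HRf\|_n\to0$.

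The space $\mathcal S$ is the orthogonal sum of the constants and $p$ spaces of centered step functions. Any orthonormal basis $e_1,\dots,e_q$ of it therefore satisfies $\sum_le_l^2=q=1+p(k_n-1)$ everywhere. Let $\Gamma$ be the empirical Gram matrix of this basis.

For an i.i.d. sample, Rudelson's (1999) theorem gives $\mathbb E\|\Gamma-I\|_{\rm op}\le C\{q(\log n)/n\}^{1/2}$, provided the right side is less than one. This operator norm is the supremum of the empirical deviations of $s^2$ over a countable dense set of unit vectors $s\in\mathcal S$. By Theorem 1, the bound holds for the Latin hypercube with an extra factor $K$.

With probability tending to one, we thus have $\Gamma\succeq I/2$, and then

$$\|HRf\|_n^2\le\frac2n\sum_{l\le q}\{\mathbb L_n(e_lRf)\}^2,$$

because $P(e_lRf)=0$. By (2), the right side has mean at most $2K^2q\|Rf\|^2/n$, which tends to zero.

*Equicontinuity.* Given the data, $w$ and $H\xi$ are independent and centered, and their sum is $\xi$. Apply Jensen's inequality, and then apply Lemma 2 to the $J\le7\kappa_p$ blocks used in the proof of Theorem 1. For $n\ge3\kappa_p$ and any countable class $\mathcal D$, this gives

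$$\mathbb E\|\mathbb L_n^*\|_{\mathcal D}\le\mathbb E\Big\|n^{-1/2}\sum_{i\le n}\xi_if(z_i)\Big\|_{\mathcal D}\le14\kappa_p\,\mathbb E\Big\|n^{-1/2}\sum_{i\le n}\xi_if(u_i)\Big\|_{\mathcal D}.\tag{7}$$

Since $\sum w_i=0$, the functions may be centered first. By (K4), $\lim_{t\downarrow0}\limsup_n\mathbb E\|\mathbb L_n^*\|_{\mathcal F_t}=0$.

Take a finite $t$-net of $\mathcal F$. The bounded Lipschitz distance between the conditional law of $\mathbb L_n^*$ and the law of $\mathbb L$ is at most the distance between their restrictions to the net, plus

$$\mathbb E^*\|\mathbb L_n^*\|_{\mathcal F_t}+\mathbb E\min(2,\|\mathbb L\|_{\mathcal F_t}).$$

The distance on the net tends to zero in probability. The two displayed terms vanish as $n\to\infty$ and then $t\downarrow0$, the second because $\mathbb L$ has uniformly continuous paths. ∎

### S5 Proofs for Section 5

*Proof of Theorem 4.* Let

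$$\ell_\theta=(y-g_\theta)^2-(y-g_{\theta_0})^2,\qquad s=(\delta_0+\varepsilon)\dot g.$$

Then $P\ell_\theta=M(\theta)-M(\theta_0)$, and $\ell_\theta$ has gradient $-2s$ at $\theta_0$. All suprema below reduce to countable ones by continuity in $\theta$.

For $t>0$ and $|h|\le1$ with $\theta_0+th\in\Theta$, put $r_{t,h}=\ell_{\theta_0+th}/t+2h^\top s$. This function vanishes at $h=0$ and is Lipschitz in $h$ with constant $C(1+|\varepsilon|)$. For fixed $h$, dominated convergence gives $\|r_{t,h}\|\to0$ as $t\downarrow0$.

The differences $r_{t,h}-r_{t,h'}$ with $|h-h'|\le\gamma\le1$ have envelope $C\gamma(1+|\varepsilon|)$. They can be covered by $(C/u)^{2d}$ brackets of $L_2$-size $u$. The expected supremum of $\mathbb G_n$ is at most a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). Here that bound is $C\gamma\{\log(2/\gamma)\}^{1/2}$. Taking $\gamma=1$, and then using a finite $\gamma$-net with $\gamma$ small, we obtain

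$$\sup_n\mathbb E\sup_h|\mathbb G_nr_{t,h}|\le\omega(t),\qquad\text{with $\omega$ bounded and }\omega(0+)=0.\tag{8}$$

The same argument applies to the functions $\xi\,r_{t,h}$ of $(z,\xi)$. By Theorem 1 and (7), a bound of the form (8) holds for both $\mathbb Z_n=\mathbb L_n$ and $\mathbb Z_n=\mathbb L_n+\mathbb L_n^*$, for $n\ge3\kappa_p$. In particular,

$$\mathbb E\sup_{|\theta-\theta_0|\le t}|\mathbb Z_n\ell_\theta|\le Ct.$$

The estimators $\hat\theta$ and $\hat\theta^w$ minimize $P\ell_\theta+n^{-1/2}\mathbb Z_n\ell_\theta$ for these two choices of $\mathbb Z_n$. Compactness and Assumption 5 give $P\ell_\theta\ge c|\theta-\theta_0|^2$ on $\Theta$. By Markov's inequality, a minimizer lies in the shell $2^l<\sqrt n|\theta-\theta_0|\le2^{l+1}$ with probability at most $C2^{-l}$. Both estimators are therefore $\sqrt n$-consistent.

By (8), $n$ times the criterion at $\theta_0+h/\sqrt n$ equals

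$$h^\top Ah-2h^\top\mathbb Z_ns+o_p(1),$$

uniformly on bounded sets of $h$. Comparing the minimizer with $h=A^{-1}\mathbb Z_ns=O_p(1)$ gives

$$\sqrt n(\hat\theta-\theta_0)=A^{-1}\mathbb L_ns+o_p(1),\qquad\sqrt n(\hat\theta^w-\hat\theta)=A^{-1}\mathbb L_n^*s+o_p(1).$$

Now $Rs=\varepsilon\dot g+Rb$ has covariance $\sigma^2W+V$. Lemma 3 and Theorem 3, applied to the coordinates of $s$, complete the proof. ∎

*Proof of Corollary 1.* Put $\Delta=\hat\delta-\delta_0$ and $e=g_{\theta_0}-g_{\hat\theta}$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. The definition of $\hat\delta$ gives

$$\|\Delta\|_n^2\le2\langle\varepsilon+e,\Delta\rangle_n\le2\langle\varepsilon,\Delta\rangle_n+\tfrac12\|\Delta\|_n^2+2\|e\|_n^2.$$

Equivalently,

$$\|\Delta\|^2+n^{-1/2}\mathbb L_n\varphi_{\hat\delta}\le4\|e\|_n^2,$$

and the right side is $O_p(1/n)$ by Theorem 4.

Suppose that $2^lr_n<\|\Delta\|\le2^{l+1}r_n$ and $4\|e\|_n^2\le4^lr_n^2/2$. Then $|\mathbb L_n\varphi_{\hat\delta}|\ge\sqrt n\,4^lr_n^2/2$. By Theorem 1 and Markov's inequality, this event has probability at most $4K2^{-l}$. Summing over $l\ge l_0$ and letting $l_0$ grow proves the result. ∎

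*Proof of Theorem 5.* Convergence in probability refers here to the joint law of the data and the bootstrap. Terms that are $o_p(1)$ in this sense do not affect conditional limits.

In all three schemes, for any function $h$ determined by the data,

$$\mathbb E^*\Big[n^{-1/2}\sum_i\{h(x_i^*)-F^*h\}\Big]^2\le K^2F^*h^2.\tag{9}$$

Indeed, the sum vanishes in (I), has independent terms in (II), and obeys (2) in (III). Moreover, $F^*h\to Fh$ in probability for each fixed integrable $h$, and $F^*(\hat\zeta-\zeta)^2\to0$ in probability.

The empirical law of the errors converges to their true law in quadratic Wasserstein distance (Bickel and Freedman, 1981, Lemma 8.4). So does the law of the centered residuals, because $\|\hat\zeta-\zeta\|_n\to0$. We can therefore construct conditionally i.i.d. pairs $(\varepsilon_i^*,\varepsilon_i')$, independent of the bootstrap design, such that $\varepsilon_i'$ has the true error law and $\mathbb E^*(\varepsilon_i^*-\varepsilon_i')^2\to0$ in probability. Consequently

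$$n^{-1}\sum_i\{y_i^*-\zeta(x_i^*)-\varepsilon_i'\}^2=o_p(1).$$

Together with (9), this shows that the averaged criteria defining $\hat\theta^*$ and $\tilde\theta$, less their values at $\theta_0$, converge pointwise to $M(\theta)-M(\theta_0)$. The convergence is uniform by the Lipschitz condition. Hence $\hat\theta^*$ and $\tilde\theta$ tend to $\theta_0$ in probability.

In the same way, half the Hessian of the bootstrap criterion at $\theta_0$ tends to $\int(\dot g\dot g^\top-\delta_0\ddot g_{\theta_0})dF=A$. This holds uniformly on shrinking neighbourhoods of $\theta_0$, because the $L_2(F)$-norm of $\sup_{|\theta-\theta_0|\le t}|\ddot g_\theta-\ddot g_{\theta_0}|$ tends to zero with $t$ by dominated convergence.

Put $\tilde b=(\hat\zeta-g_{\tilde\theta})\dot g_{\tilde\theta}$. With probability tending to one, $\tilde\theta$ lies in the ball of Assumption 6, and then $F^*\tilde b=0$. A Taylor expansion of the score about $\tilde\theta$ gives

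$$\sqrt n(\hat\theta^*-\tilde\theta)=\{A+o_p(1)\}^{-1}n^{-1/2}\sum_i\{\tilde b(x_i^*)-F^*\tilde b+\varepsilon_i^*\dot g_{\tilde\theta}(x_i^*)\}.$$

We have $F^*|\tilde b-b|^2\to0$ and $\sup_x|\dot g_{\tilde\theta}-\dot g|\to0$ in probability. By (9) and the coupling, the normalized sum equals

$$n^{-1/2}\sum_i\{b(x_i^*)-F^*b+\varepsilon_i'\dot g(x_i^*)\}+o_p(1).$$

In case (I) the terms in $b$ cancel, and the Lindeberg theorem gives limiting covariance $\sigma^2W$. In case (II) the summands are conditionally i.i.d. and $Fb=0$, so the same theorem gives $\sigma^2W+V_0$. The Lindeberg condition holds in both cases because $b$ and $\dot g$ are bounded and $\varepsilon_i'$ has a fixed law with finite variance. In case (III) the array $(x_i^*,\varepsilon_i')$ has, conditionally, the law of the original sample, and Lemma 3 gives $\sigma^2W+V$. ∎

## References

Bickel, P. J. and Freedman, D. A. (1981) Some asymptotic theory for the bootstrap. *Ann. Statist.*, **9**, 1196–1217.

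Diaconis, P. and Shahshahani, M. (1981) Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, **57**, 159–179.

Dong, H. and Nakayama, M. K. (2017) Quantile estimation with Latin hypercube sampling. *Oper. Res.*, **65**, 1678–1695.

Giné, E. and Zinn, J. (1990) Bootstrapping general empirical measures. *Ann. Probab.*, **18**, 851–869.

Gnewuch, M. and Hebbinghaus, N. (2021) Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples. *Ann. Appl. Probab.*, **31**, 1944–1965.

Hakimi, F. (2025) Robust estimation with Latin hypercube sampling: a central limit theorem for Z-estimators. Preprint.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, **58**, 13–30.

Homem-de-Mello, T. (2008) On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. *SIAM J. Optim.*, **19**, 524–551.

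Kennedy, M. C. and O'Hagan, A. (2001) Bayesian calibration of computer models. *J. R. Statist. Soc.* B, **63**, 425–464.

Loh, W.-L. (1996) On Latin hypercube sampling. *Ann. Statist.*, **24**, 2058–2080.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979) A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, **21**, 239–245.

Owen, A. B. (1992a) A central limit theorem for Latin hypercube sampling. *J. R. Statist. Soc.* B, **54**, 541–551.

Owen, A. B. (1992b) Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica*, **2**, 439–452.

Owen, A. B. (1997) Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, **34**, 1884–1910.

Rudelson, M. (1999) Random vectors in the isotropic position. *J. Funct. Anal.*, **164**, 60–72.

Stein, M. (1987) Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, **29**, 143–151.

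Tang, B. (1993) Orthogonal array-based Latin hypercubes. *J. Am. Statist. Ass.*, **88**, 1392–1397.

Tuo, R. and Wu, C. F. J. (2015) Efficient calibration for imperfect computer models. *Ann. Statist.*, **43**, 2331–2352.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017) A frequentist approach to computer model calibration. *J. R. Statist. Soc.* B, **79**, 635–648. arXiv:1411.4723.

Zhu, X. and Xiong, S. (2026) Calibration for parametric regression under model misspecification. arXiv:2612.50286.
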